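# Stopping the Robbins–Monro Procedure When the Slope May Vanish

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1951 Robbins and Monro [12] gave a method for finding a level $\theta$ at which an unknown regression function $M$ takes a prescribed value $\alpha$. Their procedure (RM) observes a response $y_n$ with mean $M(x_n)$ and moves to

$$x_{n+1}=x_n+a_n(\alpha-y_n), \tag{1.1}$$

where the initial value $x_1$ and the gains $a_n$ are constants.

Sielken [13] gave two rules for stopping RM. The second, $T_{d,\gamma}$, controls the error in the response: as $d\to0$, the probability that the final level $x$ satisfies $|M(x)-\alpha|\le d$ tends to $1-2\gamma$. For gains $A/n$, error variance $\sigma^2$, and slope $\alpha_1=M'(\theta)>1/(2A)$, he showed under regularity conditions that

$$T_{d,\gamma}\sim \frac{A^2\alpha_1^2}{2A\alpha_1-1}\cdot\frac{K_\gamma^2\sigma^2}{d^2},$$

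where $K_\gamma$ is the upper $\gamma$ point of the standard normal law. At the best $A$ this is $K_\gamma^2\sigma^2/d^2$, which does not involve the slope. One may therefore ask what becomes of the result when a positive slope is not assumed.

Let $L=\log(\sigma/d)$. For monotone Lipschitz $M$ with a root in a known bounded interval, the noisy binary search of Karp and Kleinberg [8], sharpened by Gretta and Price [6], needs $O(\sigma^2d^{-2}L)$ observations. Foster et al. [4] used that search problem to obtain a lower bound of the same order for making a convex gradient small under errors of bounded variance. Extending Allen-Zhu [1], they also obtained an upper bound with $L^3$ in place of $L$, in any dimension. These results do not decide whether RM, with any gains and any stopping rule, can match binary search. The iterated logarithm bound of Pham, Rinaldo and Sarkar [10] concerns accuracy at all times simultaneously, so it does not decide this either.

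This paper answers the question for such $M$ and independent normal errors of known variance. With the best gains and the best stopping rule, both allowed to depend on $d$, the number of steps that must be allotted to RM for limiting confidence $1-2\gamma$ is

$$\frac{\sigma^2L}{d^2}\left[\log L+\tfrac12\log\log L-\tfrac12\log\pi-\log\log\frac1{1-2\gamma}+o(1)\right]. \tag{1.2}$$

Thus RM cannot match binary search, and the normal quantile gives way to an extreme value quantile. The lower bound holds for every estimate based on the observations. Along a sequence of values of $d$, it holds at a single continuously differentiable $M$ with $\alpha_1=0$.

Section 5 extends the leading term of the worst-case lower bound to all procedures whose levels are fixed affine functions of the earlier responses. It also treats nonincreasing gains that do not depend on $d$. For these the best worst-case order is $d^{-5/2}$, up to a factor $L$, whereas reporting the iterate at a nonrandom time requires order at least $d^{-3}$.

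## 2. Notation

The following conditions are assumed throughout.

D1: The responses are $y_n=M(x_n)+\sigma Z_n$, where $\sigma>0$ is known and the $Z_n$ are independent standard normal variables.

D2: $M$ belongs to the class $\mathcal M$ of nondecreasing functions on the real line which have Lipschitz constant at most $\Lambda$ and take the value $\alpha$ at some $\theta\in[-1,1]$. The constant $\Lambda>0$ is fixed.

D3: For each $d$ there are a stopping time $T$ and an estimate $\hat x$ determined by the first $T$ responses. Both may use independent randomization.

A family of pairs $(T,\hat x)$ indexed by $d$ is called a *rule*. Its probability of success within $n$ observations is

$$\pi_d(M,n)=P_M\big(T\le n,\ |M(\hat x)-\alpha|\le d\big).$$

For real $t$ put

$$n_d(t)=\big\lfloor \sigma^2d^{-2}L\,(\log L+\tfrac12\log\log L+t)\big\rfloor,\qquad G(t)=\exp(-e^{-t}/\sqrt\pi).$$

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $W$ is a standard Brownian motion. The $\sigma$-field generated by the randomization and the first $n$ responses is $\mathcal F_n$. Unspecified limits are taken as $d\to0$.

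## 3. The Number of Steps Required by RM

Geometrically decreasing gains are familiar in least squares problems [5]. The first theorem gives the rate of decrease appropriate here.

**Theorem 1.** *Assume* D1–D2 *and fix $t$. Let $n=n_d(t)$, $\lambda=(L+4\log L)/n$, $x_1=0$, and $a_i=L^2d^{-1}\lambda e^{-\lambda i}$. Then RM satisfies*

$$\liminf_{d\to0}\ \inf_{M\in\mathcal M}P_M\big(|M(x_{n+1})-\alpha|\le d\big)\ge G(t).$$

No other choice of gains, stopping time, or estimate does better.

**Theorem 2.** *Assume* D1–D3. *Let the observations be taken at the levels* (1.1), *where $x_1$ and the gains are arbitrary real constants which may depend on $d$. Fix a rule and a number $t$.*

(a) $\displaystyle\limsup_{d\to0}\ \inf_{M\in\mathcal M}\pi_d(M,n_d(t))\le G(t)$.

(b) *There is a bounded, continuously differentiable $M\in\mathcal M$, with a unique root $\theta$ of $M=\alpha$ and with $M'(\theta)=0$, such that*

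$$\liminf_{d\to0}\pi_d(M,n_d(t))\le G(t).$$

(c) *If $n(d)=o(d^{-2}L\log L)$, there is an infinitely differentiable $M\in\mathcal M$ with a unique root such that $\liminf_{d\to0}\pi_d(M,n(d))=0$.*

Let $G(t_\gamma)=1-2\gamma$. Then $n_d(t_\gamma)$ steps give limiting confidence at least $1-2\gamma$, uniformly on $\mathcal M$. No stopping time bounded by $n_d(t)$ with $t<t_\gamma$ gives this confidence, even if it is required only for each fixed $M$. This is the meaning of (1.2). The model in (b) satisfies Sielken's conditions C4–C12 except for the requirement $\alpha_1>0$.

For comparison, apply binary search to the signs of $y-\alpha$ on a grid in $[-1,1]$ of mesh about $d/(2\Lambda)$. The probabilities $\Phi((M(x)-\alpha)/\sigma)$ are nondecreasing in $x$. By Theorem 1.1 of [6], $O(\sigma^2d^{-2}L)$ observations then give an acceptable level with probability tending to one.

The reason for the additional factor $\log L$ is as follows. The steps of RM must shrink through about $L$ successive scales. An unfavorable run of errors at any one scale can leave the process farther from $\theta$ than the remaining steps can carry it.

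## 4. Proofs of Theorems 1 and 2

By a change in the origin and unit of response, take $\alpha=0$ and $\sigma=1$. This alters only the value of $\Lambda$.

Let $V(\tau)=e^{-\tau}W(e^{2\tau})$, the stationary Ornstein–Uhlenbeck process with covariance $e^{-|\tau|}$. We use the theorem of Darling and Erdős [3] in the following form (see [9], Chapter 12). If $v\to\infty$ and $\ell v\varphi(v)\to c\in(0,\infty)$, then

$$P\Big(\max_{0\le\tau\le\ell}V(\tau)\le v\Big)\to e^{-c}. \tag{4.1}$$

Note that as $\ell\to\infty$, uniformly for $|s|\le3\log\log\ell$,

$$v^2/2=\log\ell+\tfrac12\log\log\ell+s\quad\text{implies}\quad \ell v\varphi(v)\sim e^{-s}/\sqrt\pi. \tag{4.2}$$

*Proof of Theorem 1.* Continue RM indefinitely, and put $A_s=\sum_{i\ge s}a_i$ and $B_s=\sum_{i\ge s}a_i^2$. Then $\lambda=O(d^2)$, $a_1\to0$, and

$$A_1\sim L^2/d,\qquad A_{n+1}\sim L^{-2},\qquad A_s^2/B_s=\coth(\lambda/2)\ge2/\lambda.$$

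Let $d'=d(1-1/L)$, let $\Gamma$ be the interval $\{x:|M(x)|\le d'\}$, and let $D_i$ be the distance from $x_i$ to $\Gamma$. Put $\zeta_i=-Z_i$ if $x_i\ge\theta$ and $\zeta_i=Z_i$ otherwise. The $\zeta_i$ are again independent standard normal variables.

If $x_i$ and $x_{i+1}$ lie outside $\Gamma$ on the same side, then

$$D_{i+1}\le D_i+a_i(\zeta_i-d').$$

If $x_{i+1}$ lies outside $\Gamma$ and $x_i$ does not lie outside $\Gamma$ on that side, then $D_{i+1}\le a_i|Z_i|$. This follows by comparison with the relevant endpoint of $\Gamma$, because $x-a_iM(x)$ is nondecreasing when $a_i\Lambda\le1$.

With probability tending to one, $\max_{i\le n}|Z_i|\le L$. Suppose that this holds and that $x_{n+1}\notin\Gamma$. Let $s$ be the least index such that $x_s,\dots,x_{n+1}$ lie outside $\Gamma$ on the same side. If $s=1$ then $D_s\le1$, and otherwise $D_s\le La_{s-1}=L(e^\lambda-1)A_s$. In both cases $D_s\le(d/L)A_s$ for small $d$. Hence, with $S_s=\sum_{i\ge s}a_i\zeta_i$,

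$$D_{n+1}\le\big[S_s-d(1-2/L)A_s\big]-S_{n+1}+dA_{n+1}. \tag{4.3}$$

Let $v=d(1-2/L)(2/\lambda)^{1/2}$, so that $vB_s^{1/2}\le d(1-2/L)A_s$. The sequence $(S_s)$ has the law of $(W(B_s))$. Moreover,

$$\tfrac12\log(B_1/B_{n+1})=L+4\log L,\qquad v^2/2=\log L+\tfrac12\log\log L+t+o(1).$$

By (4.1) and (4.2), the bracket in (4.3) is nonpositive for all $s\le n+1$ with probability at least $G(t)-o(1)$. Also $-S_{n+1}\le dA_{n+1}$ with probability tending to one. On these events

$$|M(x_{n+1})|\le d'+2\Lambda dA_{n+1}\le d$$

for small $d$. None of the bounds depends on $M$. ∎

The proof of Theorem 2 rests on a limit to the accuracy with which a small drift can steer a noisy sum, even when the target is known. Let $\xi,a_1,\dots,a_m$ be constants, let $u_i$ be a measurable function of $Z_1,\dots,Z_{i-1}$ with $|u_i|\le h$, and put

$$X=\xi-\sum_{i=1}^m a_i(u_i+Z_i),\qquad B=\sum_{i=1}^m a_i^2. \tag{4.4}$$

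Let $A$ be the continuous function on $[0,B]$ with $A(0)=0$ and slope $1/|a_i|$ on successive intervals of length $a_i^2$, for $i=m,\dots,1$. Zero coefficients are omitted. Thus $\int_0^BA'(b)^2\,db\le m$.

Lemma 1 is a version of a comparison known in stochastic control; see Beneš [2] and Ikeda and Watanabe [7].

**Lemma 1.** *For $\rho>0$,*

$$P(|X|\le\rho)\le P\big(W(b)\le\rho+hA(b)\text{ for }0\le b\le B\big).$$

*Proof.* Realize $Z_i$ as $\beta(i)-\beta(i-1)$ for a Brownian motion $\beta$. Put $a(s)=a_i$ and $u(s)=u_i$ on $(i-1,i]$, and let $X(s)=\xi-\int_0^s a\,(u\,ds'+d\beta)$. With signs taking only the values $\pm1$, the process $\tilde\beta=-\int\operatorname{sgn}(X)\operatorname{sgn}(a)\,d\beta$ is a Brownian motion. Tanaka's formula gives, simultaneously for all $s\le m$,

$$|X(m)|\ge\int_s^m|a|\,d\tilde\beta-h\int_s^m|a|\,ds'.$$

As a function of $b=\int_s^ma^2\,ds'$, the first integral is a Brownian motion and the second equals $A(b)$. ∎

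Let $p(\ell,q)$ be the supremum of $P(|X|\le\rho)$ over all sums (4.4) and all $\rho>0$ such that $B^{1/2}\ge\rho e^\ell$ and $h^2m\le q$.

**Lemma 2.** *Let $\ell\to\infty$.*

(a) *If $q/\ell\le\log\ell+\frac12\log\log\ell+t+o(1)$, then $p(\ell,q)\le G(t)+o(1)$.*

(b) *If $q/\ell\le\log\ell-2\log\log\ell$, then $p(\ell,q)\le2\ell^{-5}$ for large $\ell$.*

*Proof.* Let $v$ and $s$ be as in (4.2), with $q\le\ell v^2/2$. It suffices to prove, uniformly in $s$, that

$$p(\ell,q)\le\ell^{-5}+\exp\{-(1-o(1))\,\ell v\varphi(v)\}. \tag{4.5}$$

Parts (a) and (b) then follow with $s=t+o(1)$ and $s=-\frac52\log\log\ell$.

Substitute $b=\rho^2e^{2\tau}$ in Lemma 1. This bounds $P(|X|\le\rho)$ by $p^*=P(V\le f\text{ on }[0,\ell])$, where

$$f(\tau)=e^{-\tau}+U(\tau),\qquad U(\tau)=hA(\rho^2e^{2\tau})/(\rho e^\tau).$$

Hardy's inequality gives

$$\int_0^\ell U^2\,d\tau\le\frac{h^2}2\int_0^B\frac{A(b)^2}{b^2}\,db\le2h^2\int_0^BA'(b)^2\,db\le\ell v^2. \tag{4.6}$$

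We next replace $f$ by a constant boundary. Put $H=\ell^{1/4}$, $\omega=H+6\log\ell$, and $K=\lfloor\ell/\omega\rfloor-1$. For continuous $\psi$ define

$$\Psi(\psi)=P(V\le\psi\text{ on }[0,H]).$$

This functional is nondecreasing. It is also log-concave, being a limit of multivariate normal distribution functions, which are log-concave [11].

For $0\le z<\omega$, the $K$ intervals $[z+j\omega,z+j\omega+H]$, $0\le j<K$, lie in $[0,\ell]$ and are separated by gaps of length $6\log\ell$. Events on opposite sides of such a gap have covariance at most $\ell^{-6}$. Indeed, $V$ is Markov, and the maximal correlation of a normal pair equals its absolute correlation. Therefore

$$(p^*-\ell^{-5})_+\le\prod_{j=0}^{K-1}\Psi\big(f(z+j\omega+\cdot)\big).$$

Multiply these inequalities for $z=0,\omega/k,\dots,(k-1)\omega/k$ and use log-concavity. The result is

$$(p^*-\ell^{-5})_+\le\Psi(f_k)^K,\qquad f_k(\tau)=\frac1{kK}\sum_{i=0}^{kK-1}f(\tau+i\omega/k).$$

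As $k\to\infty$, $f_k(\tau)$ converges uniformly on $[0,H]$ to $(K\omega)^{-1}\int_0^{K\omega}f(\tau+z)\,dz$. By (4.6) and the Schwarz inequality, this limit is at most

$$(K\omega)^{-1}+v\,(\ell/K\omega)^{1/2}<v':=v+\ell^{-1/2}$$

for large $\ell$. Hence $p^*\le\ell^{-5}+\Psi(v')^K$.

Finally let $K'=\lfloor1/(Hv'\varphi(v'))\rfloor$, which tends to infinity. By Slepian's inequality [14], increasing the covariances of a centered normal vector with fixed variances increases its distribution function. Comparison with $K'$ independent pieces, followed by (4.1), gives

$$\Psi(v')^{K'}\le P\Big(\max_{[0,K'H]}V\le v'\Big)\to e^{-1}.$$

Since $K/K'\sim\ell v\varphi(v)$, this proves (4.5). ∎

We now introduce the unfavorable regression functions. Fix an infinitely differentiable, odd, nondecreasing function $g$ which is $0$ on $[-\frac12,\frac12]$ and $1$ on $[1,\infty)$. Let $M_0$ be bounded and nondecreasing, and zero on a compact interval $I$ of length $|I|>0$. For $h>d$ and $w>0$ put

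$$M_\theta(x)=M_0(x)+h\,g\big((x-\theta)/w\big). \tag{4.7}$$

Take $\theta$ uniform on the middle third of $I$. Write $P_\theta$ for the law of the data given $\theta$, and $P$ for the joint law. Observe that $|M_\theta(\hat x)|\le d$ implies $|\hat x-\theta|\le w$.

**Lemma 3.** *Let $J\ge1$, $Jw\le|I|/3$, and $r=2Jw$. Consider any sequential choice of levels and any rule. Let $S\le n$ be a stopping time, which may depend on $\theta$, and let $N$ be the number of $i\le S$ with $|x_i-\theta|\le r$. Then*

$$P(T\le S,\ |\hat x-\theta|\le w)\le2/J+h\,(EN)^{1/2}.$$

*Proof.* Divide the range of $\theta$ into equal cells of length between $Jw$ and $2Jw$. Let $\theta'$ be the midpoint of the cell containing $\theta$. The difference $M_\theta-M_{\theta'}$ is bounded by $2h$ and vanishes for $|x-\theta|>r$. The Kullback–Leibler divergence of $P_\theta$ from $P_{\theta'}$ on $\mathcal F_S$ is therefore at most $2h^2E_\theta N$. By Pinsker's inequality,

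$$P_\theta(T\le S,\ |\hat x-\theta|\le w)\le P_{\theta'}(T\le n,\ |\hat x-\theta|\le w)+h(E_\theta N)^{1/2}.$$

The first term on the right has average at most $2/J$ over each cell. Jensen's inequality completes the proof. ∎

For the rest of this section let

$$h=d(1+1/L),\qquad w=Le^{-L},\qquad J=L,\qquad r=2Lw,\qquad n=n_d(t). \tag{4.8}$$

Then $h\sqrt n\le L$ for small $d$. The bound $|M_\theta|\le h$ is available only on $I$, and the next lemma shows that this is enough. Constants in $O(\cdot)$ may depend on $M_0$, $I$ and $t$, but not on the gains.

**Lemma 4.** *Let $0\le j\le m\le n$, $\ell>0$, and $0<\rho e^\ell\le L^{-10}$. For RM and small $d$, on the event $|x_{j+1}-\theta|>L^5\rho e^\ell$,*

$$P_\theta\big(|x_{m+1}-\theta|\le\rho\mid\mathcal F_j\big)\le p\big(\ell,h^2(m-j)\big)+O(L^{-3}).$$

*Proof.* Let $s$ be the least index in $\{j+1,\dots,m+1\}$ for which $B=\sum_{i=s}^ma_i^2\le L^{-4}$. Let $u_i$ be $M_\theta(x_i)$ truncated to $[-h,h]$, and put

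$$X=x_s-\theta-\sum_{i=s}^ma_i(u_i+Z_i).$$

By Kolmogorov's inequality, outside an event of probability $O(L^{-4})$ we have $|\sum_{i=k}^ma_iZ_i|\le|I|/6$ for all $s\le k\le m$. Suppose that this holds and that $|x_{m+1}-\theta|\le\rho$. If $k\ge s$ and $x_{k+1},\dots,x_m\in I$, then

$$|x_k-\theta|\le\rho+L^{-2}\sup|M_\theta|+h\sqrt n\,L^{-2}+|I|/6<|I|/3.$$

Backward induction shows that $x_s,\dots,x_m\in I$, so that $X=x_{m+1}-\theta$. It is therefore enough to bound the probability that $|X|\le\rho$.

If $B^{1/2}\ge\rho e^\ell$, condition on $\mathcal F_{s-1}$ and use the definition of $p$.

Otherwise put $R=L^5\rho e^\ell\le L^{-5}$. The mean of $|X-(x_s-\theta)|$ is at most $(h\sqrt n+1)B^{1/2}\le2RL^{-4}$. Hence, outside an event of probability $4L^{-4}$, the inequality $|X|\le\rho$ implies $|x_s-\theta|\le R$. This is excluded if $s=j+1$. If $s>j+1$, then $a_{s-1}^2>L^{-4}-L^{-20}$. In that case $x_s$ has conditional density at most $L^2$, and the probability that $|x_s-\theta|\le R$ is at most $2L^{-3}$. ∎

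*Proof of Theorem 2.* We first show that, for every fixed $M_0$ and $I$,

$$P(T\le n,\ |\hat x-\theta|\le w)\le G(t)+o(1). \tag{4.9}$$

Put $\eta=(\log L)^{-2/3}$ and $k=\lfloor(1-\eta)n\rfloor$, and define

$$\ell_0=\log(L^{-10}/r),\qquad \ell_1=\eta(1+\eta)L,\qquad R=L^5re^{\ell_1},\qquad \ell_2=\log(L^{-10}/R).$$

Then $\ell_0=L-O(\log L)$ and $\ell_2=(1-\eta-\eta^2)L-O(\log L)$. Both $h^2k/\ell_0$ and $h^2(n-k)/\ell_1$ equal

$$\log L-(\log L)^{1/3}+O(\log\log L),$$

while $\log\ell_0$ and $\log\ell_1$ equal $\log L+O(\log\log L)$. Since $\eta^2\log L\to0$, we also have

$$h^2k/\ell_2=\log\ell_2+\tfrac12\log\log\ell_2+t+o(1).$$

Lemma 2 therefore gives

$$p(\ell_0,h^2k)=O(L^{-3}),\qquad p(\ell_1,h^2(n-k))=O(L^{-3}),\qquad p(\ell_2,h^2k)\le G(t)+o(1).$$

Let $\Omega$ be the event $|x_{k+1}-\theta|>R$, and note that $P(|x_1-\theta|\le L^{-5})=O(L^{-5})$. Apply Lemma 4 with $(j,\rho,\ell)$ equal in turn to $(0,r,\ell_0)$, $(k,r,\ell_1)$ and $(0,R,\ell_2)$. This yields

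$$\begin{aligned}
P(|x_{m+1}-\theta|\le r)&=O(L^{-3}) &&(0\le m\le k),\\
P(|x_{m+1}-\theta|\le r,\ \Omega)&=O(L^{-3}) &&(k\le m\le n),\\
P(\Omega^c)&\le G(t)+o(1).
\end{aligned}$$

In Lemma 3 take $S=n$ on $\Omega$ and $S=k$ on $\Omega^c$. Then $h^2EN=O(h^2nL^{-3})\to0$. The left side of (4.9) is thus at most $P(\Omega^c)+o(1)$, which proves (4.9).

For (a), take $M_0=0$ and $I=[-1,1]$. Since $h/w\to0$, the functions $M_\theta$ belong to $\mathcal M$ for small $d$.

For (b), start with $M^{(0)}=0$ and $I_1=[-1,1]$. At stage $i$ apply (4.9) to $M^{(i-1)}$ and $I_i$. It gives an arbitrarily small $d_i$, with associated $h_i,w_i,n_i$, and a point $\theta_i$ in the middle third of $I_i$, such that under

$$M^{(i)}(x)=M^{(i-1)}(x)+h_i\,g\big((x-\theta_i)/w_i\big)$$

the event $\{T\le n_i,\ |\hat x-\theta_i|\le w_i\}$ has probability at most $G(t)+1/i$. Choose $d_i$ so small that

$$w_i<|I_i|/3,\qquad (h_i/w_i)\sup g'\le2^{-i}\Lambda,\qquad h_i\le2^{-i}d_j^2\quad(j<i).$$

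Put $I_{i+1}=[\theta_i-w_i/2,\theta_i+w_i/2]$. This interval lies in $I_i$, and $M^{(i)}$ vanishes on it.

The functions $M^{(i)}$ and their derivatives converge uniformly. The limit $M$ is bounded, continuously differentiable, and in $\mathcal M$. Each summand vanishes, together with its derivative, at the common point $\theta$ of the $I_i$. Hence $M(\theta)=M'(\theta)=0$.

At any $x$, all nonzero summands have the sign of $x-\theta$. Thus $|M(x)|\ge h_i>d_i$ whenever $|x-\theta_i|\ge w_i$. In particular the root is unique, and success at accuracy $d_i$ requires $|\hat x-\theta_i|\le w_i$.

Finally, $\sup|M-M^{(i)}|\le d_i^2$. By Pinsker's inequality, the laws of the first $n_i$ responses under $M$ and $M^{(i)}$ differ in total variation by at most $n_i^{1/2}d_i^2\to0$. This proves (b).

For (c), observe that the proof of (4.9) did not use the relation $L=\log(1/d)$. It remains valid when $L$ is replaced, in (4.8) and in the definition of $n_d(t)$, by any function $L'(d)\to\infty$. Write $n(d)=\epsilon(d)\,d^{-2}L\log L$ and take

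$$L'=L\max\{\epsilon(d)^{1/2},L^{-1/2}\}.$$

Then $n(d)=o(d^{-2}L'\log L')$. As $t$ is arbitrary, the probability in (4.9), with $n(d)$ in place of $n$, tends to zero. Also $L'=o(L)$, so $h/w^j\to0$ for every $j$. Repeat the construction in (b), with $1/i$ in place of $G(t)+1/i$, and require in addition that the first $i$ derivatives of the $i$-th summand be bounded by $2^{-i}$. The limit is then infinitely differentiable. ∎

## 5. Two Other Classes of Procedures

Sielken estimated the slope from additional observations at $x_n+c_n$. He also considered a modified RM which averages observations at $x_n\pm c_n$. When all observations are numbered consecutively, both schemes have the form

$$x_{m+1}=b_m+\sum_{i=1}^ma_{mi}(\alpha-y_i) \tag{5.1}$$

with constants $b_m$ and $a_{mi}$. So do the unconstrained versions of RM with batches, momentum or averaging, and the recursive regularization method with gradient observations in [4]. Venter's procedure [15], whose gains depend on the data, is not of this form.

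**Theorem 3.** *Assume* D1–D3. *Let the levels be given by* (5.1), *with arbitrary real constants which may depend on $d$.*

(a) *For every rule,*

$$\inf_{M\in\mathcal M}\pi_d\big(M,\ \sigma^2d^{-2}L(\log L-3\log\log L)\big)\to0.$$

(b) *For $n=n_d(t)$,*

$$\limsup_{d\to0}\ \inf_{M\in\mathcal M}P_M\big(|M(x_{n+1})-\alpha|\le d\big)\le G(t).$$

*Proof.* Normalize as in Section 4. Use (4.7) with $M_0=0$, $I=[-1,1]$, and $h,w,J,r$ as in (4.8). Given $\theta$, the difference $x_{m+1}-\theta$ has the form (4.4).

If $\sum_ia_{mi}^2\ge L^{-20}$, then $P(|x_{m+1}-\theta|\le r)\le p(\ell_0,h^2m)$. Otherwise $E|x_{m+1}-b_m|\le2L^{-9}$ for the values of $m$ in question, and

$$P(|x_{m+1}-\theta|\le r)\le P(|\theta-b_m|\le2L^{-4})+2L^{-5}=O(L^{-4}).$$

Part (b) now follows from Lemma 2(a). In part (a), Lemma 2(b) shows that each of these probabilities is $O(L^{-4})$. Apply Lemma 3 with $S$ equal to the integer part of the allotted number of observations; then $h^2EN\to0$. ∎

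The second class is narrower. Sielken's gains decrease and do not depend on $d$, so that a single run serves every accuracy. Under this restriction the cost of a vanishing slope is a power of $d$, and a data-dependent stopping time reduces that power.

**Theorem 4.** *Assume* D1–D3. *Consider RM with $x_1$ and $a_1\ge a_2\ge\cdots>0$ not depending on $d$. For every $\epsilon\in(0,1)$ there is $\kappa>0$ for which* (a) *and* (b) *hold.*

(a) *Every rule satisfies $\liminf_{d\to0}\inf_{M\in\mathcal M}\pi_d(M,\kappa d^{-5/2})\le\epsilon$.*

(b) *Every rule with nonrandom $T$ and $\hat x=x_{T+1}$ satisfies $\liminf_{d\to0}\inf_{M\in\mathcal M}\pi_d(M,\kappa d^{-3})\le\epsilon$.*

(c) *For $x_1=0$ and $a_i=\sigma^{-1}i^{-3/5}$, there are randomized stopping times $T\le(\sigma/d)^{5/2}L$, depending on $\Lambda$, such that*

$$\inf_{M\in\mathcal M}P_M\big(|M(x_{T+1})-\alpha|\le d\big)\to1.$$

*Proof of* (a) *and* (b). Normalize as before. Use (4.7) with $M_0=0$, $I=[-1,1]$, $h=2d$, and $w=h\sup g'/\Lambda$. Put $J=8/\epsilon$ and $r=2Jw$. Below, $\kappa<1$, and $C$ denotes constants depending only on $\epsilon$ and $\Lambda$.

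For $c>0$,

$$P\big(W(b)\le r+cb,\ 0\le b\le B\big)=\Phi\Big(\frac{cB+r}{\sqrt B}\Big)-e^{-2cr}\Phi\Big(\frac{cB-r}{\sqrt B}\Big)\le2r(c+B^{-1/2}).$$

For the first $i$ steps of RM we have $A(b)\le b/a_i$ and $B\ge ia_i^2$. Lemma 1 therefore gives

$$P(|x_{i+1}-\theta|\le r)\le2r(h+i^{-1/2})/a_i. \tag{5.2}$$

Suppose that (a) fails, and let $d\to0$ through the values for which $n=\kappa d^{-5/2}$ is an integer. By (5.2) and Lemma 3 with $S=n$,

$$(3\epsilon/4)^2\le h^2EN\le h^2(1+Cnd^2/a_n)$$

for large $n$. Hence $a_n\le Cnd^4=C\kappa^{8/5}n^{-3/5}$ for all large $n$.

Suppose instead that (b) fails, and let $n=\kappa d^{-3}$ be an integer. Then $T\le n$, and Lemma 3 with $S=T$ gives $h\sqrt T\ge3\epsilon/4$. By (5.2), $a_n\le a_T\le Cd^2=C\kappa^{2/3}n^{-2/3}$ for all large $n$.

In either case,

$$\sum_ia_i^2<\infty,\qquad \limsup\ h\sum_{i\le n}a_i\le C\kappa.$$

The sequence $z_i=x_1-\sum_{j<i}a_jZ_j$ then converges almost surely, and it involves neither $\theta$ nor $d$. Also $|x_i-z_i|\le h\sum_{j<i}a_j$. Choose $i_0$ such that

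$$P\Big(\sup_{i\ge i_0}|z_i-z_{i_0}|>\kappa\Big)\le\kappa.$$

The probability that $|x_i-\theta|\le r$ for some $i<i_0$ tends to zero. Outside the event just displayed, such a visit with $i_0\le i\le n$ requires $|\theta-z_{i_0}|\le C\kappa$. So the probability of any visit up to time $n$ is at most $C\kappa+o(1)$.

Let $S$ be the number of observations preceding the first visit, truncated at $n$. This is a stopping time, because $x_{i+1}$ is $\mathcal F_i$-measurable, and for it $N=0$. By Lemma 3, the probability of success within $n$ observations is at most $\epsilon/4+C\kappa+o(1)$. For small $\kappa$ this is a contradiction.

*Proof of* (c). Put

$$\nu=\lfloor d^{-5/2}L/2\rfloor,\qquad \delta=d/(8\Lambda),\qquad k=\lceil128L/d^2\rceil.$$

Divide the line into half-open cells of length $\delta$. Call a cell *approved* once it has received $k$ observations and the mean of these first $k$ responses has absolute value at most $d/2$. Let $\tau$ be the first $m$ such that $x_{m+1}$ lies in a cell approved by time $m$. Let $U$ be independent and uniform on $\{\nu,\dots,2\nu-1\}$, and put $T=\min(\tau,U)$.

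Number the cells in order of first visit. For each cell, the sum of its first $k$ errors, or of all its errors if it has fewer by time $2\nu$, exceeds $kd/4$ in absolute value with probability at most $2e^{-kd^2/32}\le2d^4$. This is the exponential martingale bound. At most $2\nu$ cells are visited by that time. Hence, outside an event of probability $4\nu d^4$, two statements hold up to time $2\nu$:

- $|M|\le d$ on every approved cell.
- Each of the three cells meeting $[\theta-\delta,\theta+\delta]$ is approved as soon as it has $k$ observations, since $|M|\le d/4$ on these cells.

By the first statement, the probability of failure with $\tau\le U$ tends to zero. By the second,

$$E\,\#\{i\le\min(\tau,2\nu):|x_i-\theta|\le\delta\}\le3k+8\nu^2d^4\le4k. \tag{5.3}$$

The probability of failure with $U<\tau$ is $EN^*/\nu$, where

$$N^*=\#\{\nu<i\le\min(\tau,2\nu):|M(x_i)|>d\}.$$

Let $F$ be the convex function with $F(\theta)=0$ whose derivative is $2(x-\theta)/\delta$ truncated to $[-1,1]$. Then $F'M\ge0$ everywhere, and $F'M>d$ where $|M|>d$. Since

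$$E(x_{i+1}-\theta)^2\le(1+\Lambda^2a_i^2)E(x_i-\theta)^2+a_i^2,$$

the quantities $E(x_i-\theta)^2$ and $EF(x_i)$ are bounded uniformly in $i$ and $M$.

For $i>\nu$ and small $d$ we have $\Lambda a_i\le\frac14$. If $|x_i-\theta|>\delta$ and $a_i|Z_i|\le\delta/4$, then $F$ is linear between $x_i$ and $x_{i+1}$. Therefore

$$F(x_{i+1})\le F(x_i)-a_iy_iF'(x_i)+\frac{a_i^2y_i^2}{\delta}\Big(\mathbf 1\{|x_i-\theta|\le\delta\}+\mathbf 1\{a_i|Z_i|>\delta/4\}\Big).$$

The term with the second indicator has expectation smaller than any power of $d$, because $\delta/a_i$ is at least of order $d^{-1/2}$. Multiply by the $\mathcal F_{i-1}$-measurable indicator of $\{i\le\tau\}$, sum over $\nu<i\le2\nu$, and take expectations. With (5.3) this gives

$$a_{2\nu}\,d\,EN^*=O(1+a_\nu^2k/\delta).$$

Consequently, uniformly in $M$,

$$EN^*/\nu=O\big(d^{-1}\nu^{-2/5}+Ld^{-4}\nu^{-8/5}\big)=O(L^{-2/5})\to0.\qquad∎$$

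The bounds in (a) and (c) differ by a factor of order $L$; the exact logarithmic factor is not determined here.
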